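# Multi-Agent Best Arm Identification against a Competitor Who Listens and Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well collaborating agents can hide the best arm of a bandit from a competitor who reads all their messages and can also pull the arms. There are $N$ agents with $T$ pulls each and no shared key, and one designated agent must learn the best arm. For Bernoulli arms with means drawn independently from any known prior on $[1/4,3/4]$, we show that the competitor's cost is governed by the value $\Lambda$ of a one-armed stopping problem. Against every protocol, about $T+\Lambda$ pulls let a computationally unbounded competitor reproduce the output. Conversely, we give a protocol against which a competitor with fewer than about $\Lambda-T$ pulls does little better than a solitary learner who knows the unlabeled means. This protocol finds the best arm whenever $NT$ is at least the usual sample complexity and $T$ is at least the inverse square of the smallest gap. For constant error probabilities, these statements hold up to logarithmic factors, both in the competitor's pulls and in the budget $T$.

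## 1. Introduction

In *best arm identification* (BAI), a learner samples noisy options until it can name the one with the highest mean. Each sample may be a field test or a patient, so it is natural to divide the work among several agents. The agents then have to talk, and whoever listens may obtain the answer without paying for it.

Féraud et al. (2019) and Rio et al. (2023) proposed to prevent this without encryption. Their agents send unreliable votes, so that an adversary who taps one agent remains unsure of the best arm. The adversary that motivates Rio et al. is a competing firm. Such a firm may tap every link. It can also run trials of its own, and use the messages to decide which trials to run. No protocol keeps the best arm from it forever, so the question becomes: *how many pulls can the agents force it to make?*

Suppose that $N$ agents make $T$ pulls each, and that one of them, the coordinator, must learn the best arm. The adversary never needs more than $NT$ pulls, since it can repeat the whole protocol. One might expect $T$ pulls to suffice, since it hears everything that the coordinator hears. We show that both extremes occur and determine what happens in between.

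We consider Bernoulli arms with means drawn independently from a known prior on $[1/4,3/4]$, and we define a quantity $\Lambda$ by a stopping problem on a single arm. For constant error probabilities, and up to logarithmic factors in the bounds and in $T$, we prove the following.

- **A universal attack.** Against any protocol, an adversary with unlimited computation and $T+\Lambda$ pulls is nearly as accurate as the coordinator (Theorem 4.1).
- **A matching protocol.** Against PUZZLE ELIMINATION, an adversary with fewer than $\Lambda-T$ pulls does little better than a learner who hears nothing but knows the unlabeled means (Theorem 5.4). The protocol has linear speed-up, provided one agent can afford to resolve the smallest gap (Proposition 5.3).

Protection comes from uncertainty about the *suboptimal* arms. For a simple prior with enough of it, $K$ agents find the best of $K$ arms with $\mathrm{polylog}\,K$ pulls each, while a competitor who hears everything needs $K/\mathrm{polylog}\,K$ pulls. If almost all the suboptimal arms are made identical, the search is equally hard, yet every protocol with that budget falls to $\mathrm{polylog}\,K$ pulls.

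**Structure of the paper.** Section 2 reviews earlier work and Section 3 defines the model and $\Lambda$. Sections 4 and 5 present the attack and the protocol, and Section 6 works out examples. Proofs are in the appendix.

## 2. Related Work

Successive elimination is analyzed by Even-Dar et al. (2006). The speed-up available to collaborating agents is studied by Hillel et al. (2013) and Tao et al. (2019). Féraud et al. (2019) introduce $(\epsilon,\eta)$-privacy, which limits the probability of inferring the best arm from one agent's messages. Rio et al. (2023) refine their voting scheme with random erasures, and also treat differential privacy of the rewards. In both papers the adversary never pulls an arm.

Free riding on the exploration of others is studied by Bolton & Harris (1999) and Jung et al. (2020). There, the free rider observes actions or rewards that the explorers do not try to hide.

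In information theory, Maurer (1993) and Ahlswede & Csiszár (1993) extract keys from correlated observations, and Tyagi et al. (2011) ask when a function can be computed in public and kept secret. Their adversary does not choose its observations after reading the messages.

That ability is central in the random oracle model. The puzzles of Merkle (1978) let two parties with $n$ queries resist an adversary with $o(n^2)$ queries. Barak & Mahmoody (2017), improving on Impagliazzo & Rudich (1989), prove this optimal. These results are the closest to ours in spirit, but they do not settle our question. Their oracles answer distinct queries independently, whereas the rewards of an arm are correlated through its unknown mean. Moreover, a bound quadratic in the total work exceeds our trivial bound $NT$.

We borrow several ideas. Puzzles containing a tag and a pad are Merkle's, and relaying a key through randomly shared keys follows Eschenauer & Gligor (2002). Our parity argument resembles the XOR lemma of Drucker (2012). The attack samples the honest party's likely queries, as Impagliazzo & Rudich do, and uses an online-to-batch conversion (Cesa-Bianchi et al., 2004).

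## 3. Multi-Agent BAI with an Experimenting Adversary

### 3.1. Multi-Agent Bandits

**Assumption 3.1.** *(Arms)* There are $K\ge2$ Bernoulli arms. Their means $\mu=(\mu_1,\dots,\mu_K)$ are drawn independently from a publicly known law $\nu$ on $[1/4,3/4]$, which may depend on $K$.

To *find the best arm* is to output an arm whose mean is strictly larger than all the others. When such an arm $k^\star$ exists, let $\Delta_k=\mu_{k^\star}-\mu_k$ and
$$\Delta(\mu)=\min_{k\ne k^\star}\Delta_k,\qquad H(\mu)=\sum_{k\ne k^\star}\Delta_k^{-2}.$$
Otherwise set $\Delta(\mu)=0$ and $H(\mu)=\infty$.

**Assumption 3.2.** *(Protocols)* A protocol for $N\ge2$ agents is a finite sequence of steps. At each step one agent either pulls an arm or broadcasts a finite string. Which agent acts, and which of the two it does, is determined by the public record and public coins. Pulled arms and rewards are private. Agents have independent private coins and share no secret. The protocol has *budget* $T$ if no agent pulls more than $T$ times. At the end agent 1, the *coordinator*, privately outputs an arm $\hat k$.

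**Notation.** Fix $\delta\in(0,1/10]$ and let $L=\lceil C_0\ln(KNT/\delta)\rceil$ for a large absolute constant $C_0$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute.

### 3.2. Protecting the Output

An *adversary* knows $\nu$ and the protocol, reads every message, and pulls arms adaptively. It has unlimited computation and sends no messages.

**Definition 3.3.** *(Privacy against $Q$ pulls)* A protocol is *$\eta$-private against $Q$ pulls* if no adversary making at most $Q$ pulls finds the best arm with probability above $1-\eta$. The probability includes the draw of $\mu$.

### 3.3. The Worth of a Pull

For a law $\rho$ on $[1/4,3/4]$ with lower median $m$, define its *worth*
$$w_T(\rho)=\min\Big\{1,\;T\int (x-m)^2\,\mathbb 1\big[|x-m|>T^{-1/2}\big]\,d\rho(x)\Big\}.$$
Pull a single arm whose mean is drawn from $\nu$, and let $\nu_s$ be the posterior after $s$ rewards.

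**Definition 3.4.** *(Lead)* The *lead* of the agents is
$$\Lambda(N,T)=\sup\Big\{K\,\mathbb E\sum_{s=0}^{\tau-1}w_T(\nu_s)\;:\;K\,\mathbb E\tau\le NT\Big\},$$
where $\tau$ ranges over randomized stopping times.

Informally, a pull is worth $T$ times the information it brings, because an honest agent can spend $T$ pulls to recover one hidden bit. The worth is capped at one because the adversary can repeat the pull. Differences below $T^{-1/2}$ are ignored because no single agent can detect them.

Clearly $\Lambda(N,T)\le NT$. Also, a rule with $K\,\mathbb E\tau\le2NT$ has total worth at most $2\Lambda(N,T)$, as one sees by running it with probability $1/2$.

## 4. An Attack on Every Protocol

If the coordinator's rewards were generated from quantities known to the adversary, the adversary could sample the coordinator's output. The attack therefore maintains forecasts of the means, and trains them on the arms that the coordinator is likely to pull.

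> **Algorithm 1** SHADOW
>
> **Input:** the public record, a budget $T'$, a batch size $R$.
>
> 1. *Scan.* Pull each arm $k$ until its posterior has $w_{T'}\le1/2$. Let $m_k$ be the median of that posterior.
> 2. *Forecast.* After $j$ further pulls of arm $k$ with average $\bar X$, forecast $\mu_k$ by the point of $[\bar X-\sqrt{L/j},\,\bar X+\sqrt{L/j}]$ closest to $m_k$. If $j=0$, use $m_k$.
> 3. *Replay.* Read the record in order. At the coordinator's $t$-th pull, compute the law $\pi_t$ of its arm $A_t$. Draw $R$ arms independently from $\pi_t$ and pull them in turn. Let $p_t$ be the average of the $R$ forecast vectors held just before these pulls.
> 4. *Output* a sample from the law of $\hat k$.

The laws in steps 3 and 4 are conditional on what the adversary has read and observed so far. They are computed in the *shadow experiment*, where the coordinator's $t$-th reward has mean $p_t(A_t)$ in place of $\mu_{A_t}$ and all other rules are unchanged. This defines $\pi_t$ and the shadow experiment together, by induction on $t$.

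**Theorem 4.1.** *(Sample complexity of the attack)* Let $T'=\lceil1000T/\delta^2\rceil$. For every protocol with budget $T$, some adversary makes
$$O\Big(\delta^{-1}L^4\big(T'+\Lambda(N,T')\big)\Big)$$
pulls and outputs an arm $k_{\rm adv}$ such that $(\mu,k_{\rm adv})$ and $(\mu,\hat k)$ are within total variation distance $\delta$.

The bound does not depend on the number of rounds or on the length of the messages. The adversary also need not learn the whole instance. An atypical arm that the agents are unlikely to discover contributes little to $\Lambda$.

## 5. A Protocol with Matching Privacy

### 5.1. From Arms to Tokens

The protocol turns some of the arms into bits that are costly to read. An *estimate at scale $d$* is the average of $\lceil64L/d^2\rceil$ fresh rewards. It is *accurate* if it is within $d/8$ of the mean.

**Definition 5.1.** *(Filter)* A filter at scale $d\in[T^{-1/2},1/2]$ examines one arm or a pair of arms. It either discards them or publishes them with a *label*. Published arms form a *token*, which carries an unpublished bit $\xi$. We require:

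- **(F1)** If the filter's estimates at scale $d$ are accurate, the label gives an interval of length at most $8d$ that contains the token's means. Moreover, $\xi$ can be computed from the label and any accurate estimates of these means.
- **(F2)** Suppose the means are drawn from $\nu$ and inaccurate estimates are replaced by the true means. Given the label, each value of $\xi$ then has probability at least $q=1/(2Td^2)$.

**Lemma 5.2.** *(Yield of the filter)* If $\Lambda=\Lambda(N,T)\ge T$, there is a one-arm filter, at some scale $d$, that always makes $O(LT)$ pulls. In the setting of (F2), it makes at most $10NT/K$ pulls in expectation and produces a token with probability at least $d^2\Lambda/(640L^4K)$.

### 5.2. Puzzle Elimination

The agents first search for the best arm without naming any candidate. The agent that finds it then sends its name to the coordinator through a short chain of puzzles. Everybody sees the tags on this chain, but the adversary does not know which puzzles carry them.

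> **Algorithm 2** PUZZLE ELIMINATION
>
> **Input:** $\nu,K,N,T,\delta$. Publicly draw a uniform set $U$ of $\lfloor\delta K\rfloor$ arms, and let $K'=K-|U|$.
>
> 1. *Search.* Each agent privately draws $\lceil LK'/N\rceil$ candidates outside $U$, uniformly with replacement. In round $j=1,2,\dots$, it averages $L4^j$ fresh rewards of each remaining candidate and broadcasts only its largest average. It drops the candidates more than $2\cdot2^{-j}$ below the largest broadcast value. The search ends with the first round in which $2\cdot2^{-j}<T^{-1/2}$. The first agent with the largest final value is the *winner*, and $\tilde k$ is the corresponding arm.
> 2. *Puzzles.* The agents split $U$ evenly and apply the filter. (If $\Lambda<T$, they produce no tokens.) Let $g=2\lceil10^4LTd^2\rceil$. They publicly group the tokens into as many *puzzles* as possible, but at most $\lfloor\delta N/L\rfloor$. Each puzzle has $3L$ groups of $g$ tokens. The parities of the bits in these groups form an $L$-bit *tag* and a $2L$-bit *pad*. An agent *solves* a puzzle by estimating all its arms at scale $d$.
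> 3. *Tree.* Each agent $i$ solves two independent, uniformly chosen puzzles and announces only their tags $(a_i,b_i)$. The coordinator and the winner each solve one more uniform puzzle and announce its tag. Start a tree at the coordinator's tag. For $i=1,\dots,N$, attach $b_i$ to $a_i$ if $a_i$ is in the tree and $b_i$ is not.
> 4. *Delivery.* Each agent whose edge is on the path to the winner's tag broadcasts the XOR of its two pads. The winner writes $\tilde k$ on $L$ bits and draws a uniform $L\times L$ matrix $M$ over $\mathbb F_2$. It broadcasts $M$ and the XOR of $(\tilde k,M\tilde k)$ with its pad. The coordinator decodes along the path, checks that the result has the form $(x,Mx)$, and outputs $x$.
>
> If there is no puzzle or no path, or if the check fails, the winner announces $\tilde k$ in the clear.

An agent abandons step 1 or step 2 once it has spent $CL^2T$ pulls on the work of that step. If all agents abandon the search, agent 1 wins with an arbitrary arm. Each round and step is then filled to a fixed length with dummy pulls, so timing reveals nothing.

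**Proposition 5.3.** *(Sample complexity and failure probability)* PUZZLE ELIMINATION has budget $O(L^3T)$. For every fixed $\mu\in[1/4,3/4]^K$ with $H(\mu)\le NT$ and $\Delta(\mu)^{-2}\le T$, it finds the best arm with probability at least $1-2\delta$.

To state the privacy guarantee, consider a learner who faces $K'$ arms drawn from $\nu$ and hears no messages, but is told the multiset of their means. Let $\mathrm{solo}(Q)$ be its largest probability of finding the best arm with $Q$ pulls.

**Theorem 5.4.** *(Privacy of PUZZLE ELIMINATION)* If
$$Q+T\le c\,\delta^2\Lambda(N,T)/L^7,$$
then every adversary making at most $Q$ pulls finds the best arm with probability at most $\mathrm{solo}(Q)+4\delta$.

Together, the two theorems locate the best achievable privacy.

**Corollary 5.5.** *(Optimal privacy)* Let $\delta=10^{-3}$. Suppose that with probability at least $0.99$ we have $h\le H(\mu)\le NT$ and $\Delta(\mu)^{-2}\le T$.

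1. PUZZLE ELIMINATION, with budget $O(L^3T)$, finds the best arm with probability at least $0.98$. It is $0.1$-private against $Q$ pulls whenever $Q+T\le c\min\{h,\Lambda(N,T)/L^7\}$.
2. No protocol with budget $T$ and success probability at least $0.98$ is $0.1$-private against $CL^4\big(T+\Lambda(N,CT)\big)$ pulls.

A cap of order $H(\mu)$ is unavoidable, up to logarithms, because the adversary can run successive elimination by itself.

The protocol uses $\nu$ only to build the filter. A simpler filter gives a guarantee without this knowledge.

**Proposition 5.6.** *(Unknown prior)* For each $d\in[T^{-1/2},1/2]$, a version of the protocol that does not use $\nu$ satisfies Proposition 5.3 and Theorem 5.4, with $\Lambda(N,T)$ replaced by
$$\Lambda_d=\min\{K/d^2,NT\}\cdot\mathbb P\big(d\le|\mu_1-\mu_2|\le2d\big).$$

## 6. Examples

### 6.1. Discrete Priors

When the possible means are well separated, the lead counts the atypical arms.

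**Proposition 6.1.** *(Lead of a discrete prior)* Suppose that distinct points in the support of $\nu$ are at least $\gamma\in(0,1/2]$ apart, that $T>\gamma^{-2}$, and that $NT\ge K$. Let $z=K(1-\max_x\nu\{x\})$. Then
$$\gamma^2\min\{K,zT\}\;\le\;\Lambda(N,T)\;\le\;CL\gamma^{-2}\min\{K,(z+1)T\}.$$

### 6.2. Impact of the Suboptimal Arms

Treat $\delta$ as a small constant, and let $a=\ln(1/\delta)$ and $G=\lceil a^2/\delta\rceil$. For $K\ge4a$ and $0\le\kappa\le K/4$, define a prior with:

- total mass $a/K$ spread evenly over the points $\frac58+\frac{j}{8G}$ for $1\le j\le G$;
- mass $\kappa/K$ at $1/2$;
- the remaining mass at $1/4$.

There are thus a few contenders, about $\kappa$ mediocre arms, and many poor arms. In the next statement, constants depend on $\delta$ and tildes hide powers of $\ln K$.

**Corollary 6.2.** For this prior and $2\le N\le K$:

1. With budget $\tilde O(K/N)$, PUZZLE ELIMINATION finds the best arm with probability at least $1-4\delta$. An adversary needs $\tilde\Omega(K\min\{1,\kappa/N\})-O(K/N)$ pulls to find it with probability above $6\delta$.
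2. Against any protocol with budget $\tilde O(K/N)$, an adversary with $\tilde O(K\min\{1,(\kappa+1)/N\})$ pulls matches the coordinator's success probability up to $\delta$.

A solitary search costs $\tilde\Theta(K)$ pulls for every $\kappa$. For large $N$, one mediocre arm per agent therefore forces the competitor to repeat the whole search, up to logarithmic factors.

## 7. Discussion

We have determined, for every prior in our model and up to logarithmic factors in the pulls and the budget, how much experimentation a public collaboration can impose on a competitor. The matching protocol assumes that the agents can jointly afford the search and that each can resolve the smallest gap.

Several questions remain. We protect the exact best arm and deliver it to one agent. Protecting every $\epsilon$-optimal arm, or informing every agent, may lead to different thresholds. Our bounds are polynomial in $1/\delta$, and their logarithmic factors are too large for direct use. Finally, the attack is efficient only in its number of pulls, so it does not limit public-key methods against computationally bounded competitors.

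## References

Ahlswede, R. and Csiszár, I. Common randomness in information theory and cryptography I: Secret sharing. *IEEE Trans. Inf. Theory*, 1993.

Barak, B. and Mahmoody, M. Merkle's key agreement protocol is optimal: An $O(n^2)$ attack on any key agreement from random oracles. *J. Cryptology*, 2017.

Bolton, P. and Harris, C. Strategic experimentation. *Econometrica*, 1999.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.

Drucker, A. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 2012.

Eschenauer, L. and Gligor, V. A key-management scheme for distributed sensor networks. In *Proceedings of CCS*, 2002.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

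Féraud, R., Alami, R., and Laroche, R. Decentralized exploration in multi-armed bandits. In *Proceedings of ICML*, 2019.

Hillel, E., Karnin, Z., Koren, T., Lempel, R., and Somekh, O. Distributed exploration in multi-armed bandits. In *Proceedings of NeurIPS*, 2013.

Impagliazzo, R. and Rudich, S. Limits on the provable consequences of one-way permutations. In *Proceedings of STOC*, 1989.

Jung, C., Kannan, S., and Lutz, N. Quantifying the burden of exploration and the unfairness of free riding. In *Proceedings of SODA*, 2020.

Maurer, U. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.

Merkle, R. Secure communications over insecure channels. *Communications of the ACM*, 1978.

Rio, A., Barlier, M., Colin, I., and Soare, M. Multi-agent best arm identification with private communications. In *Proceedings of ICML*, 2023.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proceedings of COLT*, 2017.

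Tao, C., Zhang, Q., and Zhou, Y. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *Proceedings of FOCS*, 2019.

Tyagi, H., Narayan, P., and Gupta, P. When is a function securely computable? *IEEE Trans. Inf. Theory*, 2011.

## A. Proofs

A quantity is *negligible* if it is at most $(LKNT/\delta)^{O(1)}e^{-\Omega(L)}$. We take $C_0$ so large that the negligible probabilities in each proof sum to at most $\delta$.

Let $\mathcal D_T=\{2^jT^{-1/2}:j\ge0\}\cap(0,1/2)$. The intervals $(d,2d]$ with $d\in\mathcal D_T$ cover $(T^{-1/2},1/2]$. Both $\mathcal D_T$ and $\mathcal D_{T'}$ have at most $L$ elements. Put $s(d)=\lfloor10^{-4}/(Ld^2)\rfloor$.

**Lemma A.1.** Let $J\subseteq[1/4,3/4]$ be an interval of length at most $8d$, and let $s\le s(d)$. Call a string of $s$ rewards with $S$ ones *typical* if $|S-sx|\le\sqrt{sL}$ for some $x\in J$. Under any mean in $J$, the string is typical with probability at least $1-2e^{-2L}$. The likelihoods of a typical string under two means in $J$ differ by a factor of at most $2$.

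*Proof.* The first claim is Hoeffding's inequality. The log-likelihood has derivative $(S-sx)/(x(1-x))$. For a typical string, its absolute value on $J$ is at most $\frac{16}3(\sqrt{sL}+8ds)$. The log-likelihood therefore varies over $J$ by at most $\frac{16}3(0.08+0.0064)<\ln2$. ∎

### A.1. An Attack on Every Protocol

*Proof of Theorem 4.1.* Write $r=T'^{-1/2}$, $w=w_{T'}$ and $\Lambda'=\Lambda(N,T')$. Let
$$R=\big\lceil C_1L^4\delta^{-2}(1+\Lambda'/T')\big\rceil$$
for a large constant $C_1$, so that $RT=O(L^4(T'+\Lambda'))$.

Let $\tau_0$ be the length of the scan of one arm. Every pull of the scan has worth above $1/2$. If $K\mathbb E\tau_0>NT'$, truncating the scan and running it with a suitable probability shows that $\Lambda'\ge NT'/2$. In this case, and also if $R>N$, the adversary can afford $NT$ pulls and reruns the protocol privately. We may thus assume
$$R\le N,\qquad K\,\mathbb E\tau_0\le\min\{NT',2\Lambda'\}.$$
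The adversary runs SHADOW. It does not affect the real protocol, so we may imagine that it scans first and then runs alongside the agents.

**Step 1: the attack is exact in the shadow experiment.** Let $V$ be the adversary's current view, including the public record. Let $W$ contain the coordinator's coins and rewards. Let $Z$ contain $\mu$ and the other agents' coins and rewards.

In the shadow experiment, the conditional law of a coordinator's message or reward depends only on $(V,W)$. That of every other new variable depends only on $(V,Z)$. By induction, the joint density always factors as $f(V,W)\,f'(V,Z)$, so $W$ and $Z$ are independent given $V$. It follows that $(\mu,k_{\rm adv})$ and $(\mu,\hat k)$ have the same law in this experiment.

**Step 2: distance to the real experiment.** All expectations below refer to the shadow experiment. Let $\ell$ be the sum, over the adversary's pulls after the scan, of the squared error of its current forecast for the pulled arm.

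The $t$-th batch changes only the factor $f'$. Given $Z$ and the view after that batch, $A_t$ therefore still has law $\pi_t$. Each arm in the batch is also drawn from $\pi_t$, independently of $\mu$ and of the current forecast. By convexity,
$$\mathbb E\sum_t\big(p_t(A_t)-\mu_{A_t}\big)^2\le\mathbb E\ell/R.$$
The two experiments differ only in the laws of the coordinator's rewards. The chain rule and the bound $\mathrm{kl}(p,x)\le(p-x)^2/(x(1-x))$ give
$$\mathrm{KL}(\text{shadow}\,\|\,\text{real})\le\frac{16\,\mathbb E\ell}{3R}.\tag{1}$$

**Step 3: arms that the scan misjudges are rarely pulled.** Let $D_k=|\mu_k-m_k|$. Let $n_k$ count the pulls of arm $k$ made after the scan by the adversary and by agents $2,\dots,N$. We claim that
$$\sum_k\mathbb E\big[\min\{1,n_kD_k^2\}\,\mathbb 1[D_k>4r]\big]=O(1+L^2\Lambda'/T').\tag{2}$$

Give each arm one tape of independent rewards, read in order by the scan and by these pulls. The means affect the shadow experiment only through the tapes. Everything outside tape $k$ that drives the experiment is independent of that tape and of $\mu_k$. Hence $\tau_0+n_k$ is a randomized stopping time for tape $k$.

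Choosing $k$ uniformly gives a rule with $K\mathbb E\tau\le NT'+NT+RT\le2NT'$. Let $\rho_{k,s}$ be the posterior of arm $k$ after $\tau_0+s$ entries of its tape. By Section 3.3,
$$\sum_k\mathbb E\sum_{s<n_k}w(\rho_{k,s})\le2\Lambda'.\tag{3}$$

Fix $k$ and $d\in\mathcal D_{T'}$ with $d\ge4r$. Let $I=[m_k-r,m_k+r]$ and $B=\{x:d<|x-m_k|\le2d\}$. The stopping rule of the scan ensures that
$$\rho_{k,0}(I)\ge\tfrac12,\qquad T'd^2\rho_{k,0}(B)\le\tfrac12.$$
Let $s\le s(d)$, and suppose that the $s$ entries after the scan are typical for $J=[m_k-2d,m_k+2d]\cap[1/4,3/4]$. By Lemma A.1,
$$\frac{\rho_{k,s}(B)}{\rho_{k,s}(I)}\le4\rho_{k,0}(B)\le\frac2{T'd^2}\le\frac18.$$
In particular, $\rho_{k,s}(B)\le\rho_{k,s}(I)$ and $T'd^2\rho_{k,s}(B)\le2$. The sets $I$ and $B$ are at least $3d/4$ apart, so one of them lies entirely at distance more than $d/4\ge r$ from the median of $\rho_{k,s}$. Consequently
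$$w(\rho_{k,s})\ge T'd^2\rho_{k,s}(B)/16.$$

The event $\{n_k>s\}$ is determined by the first $\tau_0+s$ entries of tape $k$ and by independent randomness. Given these, $\mu_k$ has law $\rho_{k,s}$. Thus
$$\mathbb P(n_k>s,\ \mu_k\in B)\le\frac{16}{T'd^2}\,\mathbb E\big[\mathbb 1[n_k>s]\,w(\rho_{k,s})\big]+2e^{-2L}.$$
When $\mu_k\in B$, we also have
$$\min\{1,n_kD_k^2\}\le10^4Ld^2\sum_{s=0}^{s(d)}\mathbb 1[n_k>s].$$
Summing over $s$, $k$ and the at most $L$ values of $d$, and using (3), proves (2).

**Step 4: conclusion.** By Hoeffding's inequality, all the forecast intervals contain their means, except on an event whose contribution to $\mathbb E\ell$ is negligible. Outside this event, the forecast of arm $k$ after $j$ pulls errs by at most $\min\{D_k,2\sqrt{L/j}\}$.

Arms with $D_k\le4r$ then contribute at most $16RT/T'$ to $\ell$. Any other arm contributes at most
$$\min\{n_kD_k^2,O(L^2)\}=O(L^2)\min\{1,n_kD_k^2\}.$$
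By (1) and (2), for large $C_1$,
$$\mathrm{KL}(\text{shadow}\,\|\,\text{real})\le\frac{256T}{3T'}+\frac{O(L^4)(1+\Lambda'/T')}{R}\le\frac{\delta^2}8.$$
By Pinsker's inequality, the experiments are within $\delta/4$ in total variation. Step 1 then shows that $(\mu,k_{\rm adv})$ and $(\mu,\hat k)$ are within $\delta/2$ in the real experiment.

Finally, let the adversary give up if the scan would exceed $4\Lambda'/\delta$ pulls. By Markov's inequality this has probability at most $\delta/2$. It now makes at most $4\Lambda'/\delta+RT$ pulls. ∎

### A.2. From Arms to Tokens

Call a law *$(d,u)$-split at $y$* if one of the intervals $[y-3d,y-d/2]$ and $[y+d/2,y+3d]$ has mass at least $1/4$, and the other has mass at least $u/(Td^2)$. We call these the *heavy* and the *light* interval.

**Lemma A.2.** Every law $\rho$ with $w=w_T(\rho)>0$ is $(d,w/(8L))$-split for some $d\in\mathcal D_T$.

*Proof.* Let $m$ be the median and let $p(d)=\rho(d<|x-m|\le2d)$. Let $d_0$ be the smallest scale in $\mathcal D_T$ with $\rho(|x-m|>2d_0)\le1/4$.

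If $d_0=T^{-1/2}$, the bound $w\le\sum_d4Td^2p(d)$ gives a scale $d\ge d_0$ with $p(d)\ge w/(4LTd^2)$. Otherwise $\rho(|x-m|>d_0)>1/4$, so some $d\ge d_0$ has $p(d)\ge1/(4L)\ge w/(4LTd^2)$.

One side of the median, say $(m+d,m+2d]$, carries at least half of $p(d)$. The interval $[m-2d,m]$ has mass at least $1/2-1/4$, so $y=m+d/2$ works. The other side is symmetric. ∎

*Proof of Lemma 5.2.* **Choice of scale.** Take a feasible rule $\tau$ with total worth at least $\Lambda/2$. Pulls of worth below $1/(4N)$ contribute at most $T/4\le\Lambda/4$. Classify the other pulls by the scale $d$ from Lemma A.2, and by the power of two $v\ge1/(8N)$ for which their worth lies in $[v,2v)$. There are at most $L^2$ classes, so one of them contributes at least $\Lambda/(4L^2)$.

For this class let $u=v/(8L)$. Let $\bar n\le\mathbb E\tau$ be the expected number of times $s<\tau$ at which $\nu_s$ is $(d,u)$-split. Then
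$$K\bar nu\ge\Lambda/(64L^3).\tag{4}$$

A split posterior puts mass at least $u/(Td^2)\ge1/(64LNT)$ at distance at least $d/2$ from the empirical mean. By Hoeffding's inequality,
$$\mathbb P(\nu_s\text{ is split})\le128LNT\,e^{-sd^2/2}.$$
The sum of these bounds over $s\ge s_1=\lceil4L/d^2\rceil$ is negligible, and hence at most $\bar n/2$ by (4). So the first time $\sigma$ at which the posterior is split satisfies
$$\mathbb P(\sigma<\min\{\tau,s_1\})\ge\alpha:=\bar n/(2s_1).$$

**The filter.** Pull the arm until time $\min\{\sigma,\tau,s_1\}$, and discard it unless $\sigma<\min\{\tau,s_1\}$. Discard it with a further fixed probability, chosen so that it survives with probability exactly $\alpha$.

For a surviving arm, take an estimate at scale $d$. Set $\xi=0$ if it is within $d/8$ of the heavy interval, and $\xi=1$ if it is within $d/8$ of the light interval. Otherwise discard the arm.

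In the setting of (F2), given the history before this estimate, the two outcomes have probabilities at least $1/4\ge u(1-q)$ and $u/(Td^2)\ge uq$. Keep the arm with a probability that depends on this history and on $\xi$, chosen so that
$$\mathbb P(\text{keep},\,\xi=0\mid\text{history})=u(1-q),\qquad\mathbb P(\text{keep},\,\xi=1\mid\text{history})=uq.$$
The label consists of $y$ and the side of the heavy interval.

**Verification.** The label is a function of the history. Given the label, $\xi$ is therefore Bernoulli with mean $q\le1/2$, which proves (F2). If the estimate is accurate, the mean is at distance between $d/4$ and $4d$ from $y$, on the side specified by $\xi$. This proves (F1).

The filter makes $O(L/d^2)=O(LT)$ pulls. Their expected number is at most
$$\mathbb E\tau+\alpha\lceil64L/d^2\rceil\le10\,\mathbb E\tau\le10NT/K.$$
It produces a token with probability $\alpha u$, which is at least $d^2\Lambda/(640L^4K)$ by (4). ∎

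### A.3. Puzzle Elimination

*Proof of Proposition 5.3.* The search has at most $L$ rounds, each of length $O(L^2T)$. Step 2 has length $O(L^2T)$. An agent solves at most four puzzles, each costing $O(Lg\cdot L/d^2)=O(L^3T)$ pulls. This proves the bound on the budget.

Fix $\mu$ as in the statement. The best arm lies outside $U$ with probability at least $1-\delta$. Assume that it does, and first run the search without its cap. Except with negligible probability, some agent draws the best arm, and every average in every round $j$ is within $2^{-j}$ of its mean.

On this event the best arm is never dropped. A candidate $k$ is dropped by the first round with $4\cdot2^{-j}<\Delta_k$. The gap of $\tilde k$ is less than $T^{-1/2}\le\Delta(\mu)$, so $\tilde k=k^\star$.

A copy of arm $k\ne k^\star$ costs $O(L/\Delta_k^2)=O(LT)$ pulls, and a copy of $k^\star$ costs $O(LT)$. For one agent these bounds are independent random variables. The expectation of their sum is
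$$O\Big(L\Big(\frac LN+\frac1{K'}\Big)\big(\min\{NT,K'T\}+T\big)\Big)=O(L^2T).$$
By Chernoff's bound, the cap is reached with negligible probability.

The coordinator decodes $(\tilde k,M\tilde k)\oplus(e_1,e_2)$, where the offset is fixed before $M$ is drawn. If $e_1\ne0$, the check passes with probability $2^{-L}$. In all other cases the coordinator obtains $\tilde k$, either by decoding or in the clear. ∎

*Proof of Theorem 5.4.* Write $\Lambda=\Lambda(N,T)$. The *blank run* is the protocol in which the winner encrypts the zero string and never announces $\tilde k$. We show that the joint law of $\mu$ and the adversary's output is almost the same in the real and blank runs.

**Step 1: there are many puzzles.** Replace all inaccurate estimates at scale $d$ by the true means, and remove the cap on filtering. The first change has negligible effect by Hoeffding's inequality. So does the second, by Chernoff's bound: an agent filters at most $K/N+1$ arms, at independent costs $O(LT)$ whose sum has mean $O(LT)$. By (F1), agents now solve puzzles without error.

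Lemma 5.2 implies $K\ge\Lambda/(640L^4T)$. For small $c$, the hypothesis then gives $K\ge2/\delta$, so $|U|\ge\delta K/2$. The number of tokens is binomial with mean $\Omega(\delta d^2\Lambda/L^4)$, and this mean exceeds $L$. Recall that $g=O(LTd^2)$ and $N\ge\Lambda/T$. Except with negligible probability, the number $P$ of puzzles is therefore $\Omega(\delta\Lambda/(L^6T))$. For small $c$ this gives
$$P\ge1,\qquad Q/T\le\delta P/L.\tag{5}$$

**Step 2: a puzzle stays hidden until it has received $T$ pulls.** Give the adversary its first $s(d)$ rewards from every arm in a puzzle for free. When it requests a later reward from such an arm, reveal the means and the bit of that token. Call this a *probe*. The adversary can generate all further rewards of that token by itself.

Probing a new token takes more than $10^{-4}/(Ld^2)$ of the original pulls. Say that a puzzle is *opened* when more than $g/2$ of its tokens have been probed. Opening a puzzle takes more than $T$ pulls, so at most $Q/T$ puzzles are opened.

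Condition on $U$, the search, the published tokens and labels, the free rewards, and the means of all arms outside the puzzles. Except with negligible probability, (5) holds and all the free reward strings are typical for the intervals in (F1).

The hidden contents of distinct tokens remain independent under this conditioning. A token has at most two arms, so by (F2) and Lemma A.1 each value of its bit has probability at least $q/4$. The parity of any $g/2$ or more tokens thus takes each value with probability
$$\tfrac12\big(1\pm(1-q/2)^{g/2}\big),\qquad\text{where }(1-q/2)^{g/2}\le e^{-L}.\tag{6}$$

Now consider an *ideal experiment* in which all tags and pads are independent and uniform. The first $g/2$ probes in each puzzle are answered by independent draws from the conditional laws of the tokens. When a puzzle is opened, its remaining tokens are drawn from their true conditional law, given the earlier answers, the tag and the pad.

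Fix all other coins, and consider one outcome of the tags, pads and answers. This outcome determines which tokens are probed. Its probability in the two experiments differs only in the factors for the $3LP$ parities, conditioned on the first $g/2$ or fewer answers in their puzzles. Each factor is of the form (6) in one experiment and equals $1/2$ in the other. The experiments are therefore at negligible distance. The same argument applies to the blank run.

In the ideal experiment, the adversary learns about tags and pads only through the messages and the puzzles it opens.

**Step 3: the adversary misses the path.** Work in the ideal experiment. The tags are distinct except with probability $P^22^{-L}$. Condition on this and on the set of tags. The coordinator's check then always passes.

When the tree has $x$ vertices, the next pair extends it with probability $x(P-x)/P^2$. The expected number of pairs needed to reach all tags is
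$$\sum_{x=1}^{P-1}\frac{P^2}{x(P-x)}=2P\sum_{x=1}^{P-1}\frac1x\le PL\le\delta N.$$
So the path exists with probability at least $1-\delta$.

Continue with fictitious pairs, if necessary, until all tags are reached. Each new vertex attaches to a uniform existing vertex, so the $j$-th vertex has expected depth $\sum_{x<j}1/x$. The winner's tag is independent of the tree. Its path therefore has at most $L$ vertices in expectation.

Index the pads by their tags. The assignment of tags to puzzles is a uniform bijection. Given this bijection, the announced tags are independent and uniform, and so are the pads. Hence the bijection is independent of the pads and of all messages. However the adversary chooses puzzles to open, the tags it meets form a uniform sample without replacement. By (5), it meets the path with probability at most $(Q/T)L/P\le\delta$.

Now XOR the plaintext $(\tilde k,M\tilde k)$ onto every pad on the path. This preserves the law of the pads and leaves all the broadcast XORs of two pads unchanged. It turns the winner's message into an encryption of zero. This couples the real and blank runs so that the adversary's views agree, unless the path is missing or the adversary meets it. Undoing Steps 1 and 2, the two runs are within $2\delta$ plus a negligible term.

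**Step 4: a solitary learner can simulate the blank run.** Candidates are drawn uniformly and are never named. Given the means outside $U$, the law of the search messages therefore depends only on their multiset. In the blank run, all later messages can be generated from the winner's identity and the means in $U$.

A solitary learner can thus draw $U$ and its means, generate all the messages, and run the adversary. It forwards pulls outside $U$ to its own $K'$ arms. It succeeds whenever the adversary finds the best arm and that arm is outside $U$. A unique best arm lies in $U$ with probability at most $\delta$. The errors sum to at most $4\delta$. ∎

*Proof of Corollary 5.5.* Part 2 follows from Theorem 4.1, and the accuracy in part 1 follows from Proposition 5.3.

For privacy we use Theorem 1 of Simchowitz et al. (2017), in the following form. Take a Bernoulli instance with means in $[1/4,3/4]$ and a unique best arm. An algorithm that errs with probability at most $1/8$ on every relabeling of it makes $\Omega(H)$ pulls in expectation, averaged over relabelings. Since a learner can relabel the arms at random, the same holds if its average error is at most $1/8$.

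The expected share of $H(\mu)$ contributed by $U$ is at most $\delta$. With probability at least $0.99-3\delta$, the best arm is therefore outside $U$ and the arms outside $U$ have complexity at least $h/2$. For $Q\le ch$ this gives $\mathrm{solo}(Q)\le7/8+0.01+3\delta$. Theorem 5.4 then bounds the adversary's success probability by $0.892$. ∎

*Proof of Proposition 5.6.* Examine $\min\{\lfloor|U|/2\rfloor,N\lfloor Td^2\rfloor\}$ disjoint pairs in $U$, split evenly among the agents. Estimate both arms of a pair at scale $d$. Keep the pair if the estimates differ by between $3d/4$ and $9d/4$. The label is their midpoint, and $\xi$ says which estimate is larger. This costs $O(LT)$ pulls per agent.

With accurate estimates, the means of a kept pair differ by at least $d/2$ and lie within $4d$ of the label, so (F1) holds. Swapping the two arms preserves the label and flips $\xi$, so (F2) holds.

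Every pair whose means differ by between $d$ and $2d$ is kept when its estimates are accurate. Since $\Lambda_d\le KT$, the hypothesis of Theorem 5.4 again makes $\delta K$ large. The number of tokens is thus binomial with mean $\Omega(\delta d^2\Lambda_d)$. Together with $\Lambda_d\le NT$ this gives (5), and the rest of both proofs is unchanged. ∎

### A.4. Examples

*Proof of Proposition 6.1.* The median of $\nu$ is an atom, and the other atoms have total mass at least $z/K$. The rule $\tau=1$ therefore gives the lower bound.

Let $\bar X_s$ be the empirical mean after $s\ge1$ pulls. The posterior mass off the median is at most $2\nu_s(|x-\bar X_s|\ge\gamma/2)$. Indeed, at most one atom is closer than $\gamma/2$ to $\bar X_s$, and it is the median if its mass exceeds $1/2$. Hoeffding's inequality now gives
$$\mathbb Ew_T(\nu_s)\le\min\{1,Te^{-s\gamma^2/2}\}.$$
Summing over $s$ shows that $\Lambda=O(KL/\gamma^2)$.

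A median is within one standard deviation of the mean, so $w_T(\nu_s)\le2T\,\mathrm{Var}(\nu_s)$. By Pinsker's inequality, $2\,\mathbb E\,\mathrm{Var}(\nu_s)$ is at most the mutual information between the mean and the next reward, given the first $s$ rewards. These terms sum to at most the entropy of $\nu$. Hence
$$\Lambda\le TK\,\mathrm{Ent}(\nu)\le T\big(z\ln(eK/z)+z\ln(1/\gamma)\big)=O\big(LT(z+1)\big).\qquad∎$$

*Proof of Corollary 6.2.* Let $\gamma=1/(8G)$ and $T=\lceil65G^2K/N\rceil$. There is no contender with probability at most $e^{-a}=\delta$. Two contenders have equal means with probability at most $a^2/(2G)\le\delta$. Otherwise $\Delta(\mu)\ge\gamma$ and $H(\mu)\le K/\gamma^2\le NT$, so Proposition 5.3 gives the accuracy.

Proposition 6.1 applies with $z=\kappa+a$. For every budget between $T$ and $\tilde O(T)$, it shows that the lead is $\tilde\Theta(K\min\{1,(\kappa+1)/N\})$. Theorem 4.1 gives part 2.

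For part 1, count a solitary learner's output as one more pull. Until it pulls the best arm, that arm is uniform among the arms not yet pulled. So $\mathrm{solo}(Q)\le(Q+1)/K'\le2\delta$ whenever $Q+1\le\delta K$. Theorem 5.4 completes the proof. ∎
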